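# On the Conditions under Which Invex Functions Are Preinvex

Claude

*Autonomous unpublished manuscript*

Mohan and Neogy proved that an invex function is preinvex, and a quasiinvex function prequasiinvex, when the kernel satisfies the two identities of their Condition C. For Gâteaux differentiable or locally Lipschitz functions on a Banach space, we show that the first identity can be deleted from both theorems. For invex functions any convex combination of the two identities is enough, provided the second holds at the end point of the path. For differentiable functions in finite dimensions, we give a condition on the kernel which is necessary and sufficient for invexity to imply preinvexity. We also show that this property is undecidable for continuous piecewise affine kernels on $\mathbb R^4$.

## 1. INTRODUCTION

In 1995 Mohan and Neogy [12] found a condition under which the invex functions of Hanson [6] satisfy a convexity inequality along line segments. We begin with the notions involved.

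Let $X$ be an open subset of a real Banach space $E$. We consider functions $f:X\to\mathbb R$ of two kinds. Either $f$ is Gâteaux differentiable and $\partial f(y)=\{\nabla f(y)\}$, or $f$ is locally Lipschitz and $\partial f(y)$ is Clarke's generalized gradient [3]. Invexity in the second setting goes back to Reiland [15].

**DEFINITION 1.1.** A *kernel* on $A\subseteq X$ is any map $\eta:A\times A\to E$. Given $x,y\in A$, we write
$$v=\eta(x,y),\qquad z_t=y+tv\quad(0\le t\le1).$$
The set $A$ is *invex* with respect to $\eta$ if it contains all these points $z_t$.

**DEFINITION 1.2.** The function $f$ is *invex* on $A$ with respect to $\eta$ if
$$f(x)-f(y)\ge\langle\xi,\eta(x,y)\rangle\qquad(x,y\in A,\ \xi\in\partial f(y)).\tag{1.1}$$
It is *quasiinvex* if, for $x,y\in A$, the inequality $f(x)\le f(y)$ implies $\langle\xi,\eta(x,y)\rangle\le0$ for all $\xi\in\partial f(y)$.

**DEFINITION 1.3.** On an invex set $A$, the function $f$ is *preinvex* if
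$$f(z_t)\le tf(x)+(1-t)f(y)\qquad(x,y\in A,\ 0\le t\le1).\tag{1.2}$$
It is *prequasiinvex* if the same holds with $\max\{f(x),f(y)\}$ on the right.

A differentiable preinvex function is invex for the same kernel, while the converse can fail (Pini [14]). The hypothesis used in [12] to obtain the converse is the following.

**Condition C.** For all $x,y\in A$ and $0\le t\le1$,
$$\eta(y,z_t)=-tv,\tag{C1}$$
$$\eta(x,z_t)=(1-t)v.\tag{C2}$$

**THEOREM 1.1** (Mohan and Neogy [12]). *Let $E=\mathbb R^n$, let $f$ be differentiable, and let $A$ be invex with respect to a kernel satisfying Condition C. If $f$ is invex on $A$, it is preinvex. If $f$ is quasiinvex on $A$, it is prequasiinvex.*

Condition C has since become the standard hypothesis of the subject. Yang, Yang and Teo [17] use it to relate preinvexity to invariant monotonicity. Jabarootian and Zafarani [8] treat locally Lipschitz functions on Banach spaces, and Barani and Pouryayevali [1] treat Riemannian manifolds. Chudziak and Tabor [2] study the condition as a system of functional equations, and Zălinescu [18] corrects several claims made about it. As far as we know, the extensions of Theorem 1.1 keep both identities or add an assumption on $f$, and no necessary and sufficient condition on the kernel has been given.

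In this note we ask what the kernel really has to satisfy. In Section 2 we prove, for both kinds of functions, that (C1) is superfluous and that (C2) can be weakened further. The new theorem applies to functions which admit no kernel satisfying Condition C. For Lipschitz functions, a failure of its hypothesis at a single triple $(x,y,t)$ can destroy the conclusion.

In Section 3 we characterize the kernels in $\mathbb R^n$ for which every differentiable invex function is preinvex. No regularity of the kernel or of the invex set is assumed. The characterization is not a finite list of identities and inequalities, and we prove that in $\mathbb R^4$ no such list with rational coefficients exists. For quasiinvex functions we obtain a sufficient condition only.

## 2. WEAKER CONDITIONS ON THE KERNEL

**Condition M.** For all $x,y\in A$ and $0<t\le1$ there is $\alpha\in[0,1]$, with $\alpha=1$ when $t=1$, such that
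$$\alpha\,\eta(x,z_t)+(1-\alpha)\,\eta(y,z_t)=(\alpha-t)v.\tag{2.1}$$

*Remark 2.1.* Equation (2.1) is $\alpha$ times (C2) plus $1-\alpha$ times (C1). The weight may depend on $x,y,t$ in any way. The choice $\alpha=t$ gives the consequence of Condition C used in [12] for invex functions, and it makes the gradient terms cancel. For other weights they do not cancel, and we shall work at a point where their sum is known.

**LEMMA 2.1.** *Let $A$ be invex, $x,y\in A$, $h(s)=f(z_s)$ and $0<t<1$. Suppose that $h(s)-cs$ has a local maximum at $t$, or that $h'(t)$ exists and equals $c$. Then $\langle\xi,v\rangle=c$ for some $\xi\in\partial f(z_t)$.*

*Proof.* For Gâteaux differentiable $f$ we have $h'(t)=\langle\nabla f(z_t),v\rangle$, and the claim follows. Let $f$ be locally Lipschitz. By [3, Proposition 2.1.2], the set $\partial f(z_t)$ is nonempty and convex, and
$$\max_{\xi\in\partial f(z_t)}\langle\xi,u\rangle=\limsup_{w\to z_t,\ s\downarrow0}\frac{f(w+su)-f(w)}{s}.$$
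Taking $u=v$ and $w=z_t-sv$ gives $\max_\xi\langle\xi,v\rangle\ge c$. Taking $u=-v$ and $w=z_t+sv$ gives $\min_\xi\langle\xi,v\rangle\le c$. Convexity of $\partial f(z_t)$ completes the proof. ∎

**THEOREM 2.1.** *Let $A$ be invex with respect to a kernel $\eta$ satisfying Condition M, and let $f$ be Gâteaux differentiable or locally Lipschitz on $X$. If $f$ is invex on $A$ with respect to $\eta$, then $f$ is preinvex on $A$ with respect to $\eta$.*

*Proof.* Fix $x,y\in A$ and consider the continuous function
$$g(t)=f(z_t)-tf(x)-(1-t)f(y),\qquad 0\le t\le1.$$
We have $g(0)=0$. Condition M at $t=1$ says that $\eta(x,z_1)=0$, so (1.1) gives $g(1)\le0$.

Suppose that $g$ has a positive maximum. It is attained at some $t\in(0,1)$. By Lemma 2.1 there is $\xi\in\partial f(z_t)$ with $\langle\xi,v\rangle=f(x)-f(y)$. Apply (1.1) to the pairs $(x,z_t)$ and $(y,z_t)$, and add with the weights of (2.1):
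$$\alpha f(x)+(1-\alpha)f(y)-f(z_t)\ge(\alpha-t)\langle\xi,v\rangle=(\alpha-t)\bigl(f(x)-f(y)\bigr).$$
This rearranges to $g(t)\le0$, a contradiction. ∎

*Remark 2.2.* The requirement at $t=1$ serves only to give $f(y+\eta(x,y))\le f(x)$. It can be omitted when this inequality is assumed, as is often done following [17]. For differentiable $f$ the proof also works along a geodesic $\gamma$ of a Riemannian manifold, with $z_t=\gamma(t)$ and with $\gamma'(t)$ in place of $v$ in (2.1).

For quasiinvex functions only the directions of the kernel matter.

**THEOREM 2.2.** *Let $A$ be invex with respect to $\eta$. Suppose that for all $x,y\in A$ and $0<t<1$ there are $\alpha,\beta\ge0$ with*
$$v=\alpha\,\eta(x,z_t)+\beta\,\eta(y,z_t).\tag{2.2}$$
*If $f$ is Gâteaux differentiable or locally Lipschitz on $X$ and quasiinvex on $A$, then $f$ is prequasiinvex on $A$.*

*Proof.* Put $h(t)=f(z_t)$ and $m=\max\{f(x),f(y)\}$, and suppose that $h(\lambda)>m$. Let $s$ be the largest number in $[0,\lambda]$ with $h(s)\le m$. Then $h>m$ on $(s,\lambda]$. By the mean value theorem, or by absolute continuity in the Lipschitz case, $h'(t)>0$ for some $t\in(s,\lambda)$. Lemma 2.1 gives $\xi\in\partial f(z_t)$ with $\langle\xi,v\rangle>0$.

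Since $f(z_t)>m$, quasiinvexity gives $\langle\xi,\eta(x,z_t)\rangle\le0$ and $\langle\xi,\eta(y,z_t)\rangle\le0$. This contradicts (2.2). ∎

**COROLLARY 2.1.** *Both parts of Theorem 1.1 hold under (C2) alone, for Gâteaux differentiable or locally Lipschitz functions on an open subset of a Banach space.*

*Proof.* Take $\alpha=1$ in (2.1), and $\alpha=1/(1-t)$, $\beta=0$ in (2.2). ∎

Among differentiable functions with a unique minimizer, this accounts for every preinvex function.

**COROLLARY 2.2.** *Let $f:E\to\mathbb R$ be Gâteaux differentiable with exactly one global minimizer $x^*$. Then $f$ is preinvex on $E$ for some kernel if and only if it is invex for some kernel satisfying (C2).*

*Proof.* Suppose that $f$ is preinvex for $\eta$. Taking $x=x^*$ and $t=1$ in (1.2) gives $\eta(x^*,y)=x^*-y$. Differentiating (1.2) at $t=0$ then gives
$$\langle\nabla f(y),x^*-y\rangle\le f(x^*)-f(y)\le f(x)-f(y)\qquad(x,y\in E).$$
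So $f$ is invex for the kernel $(x,y)\mapsto x^*-y$, which satisfies (C2). The converse is Corollary 2.1. ∎

For the particular kernel $x^*-y$, the passage from (1.1) to (1.2) is the known equivalence of the two definitions of star-convexity; see Hinder, Sidford and Sohoni [7].

**EXAMPLE 2.1.** The identity (C1) alone gives neither theorem. On $\mathbb R^2$ put $d=x_1-y_1$ and
$$\eta(x,y)=\bigl(d+(e^d-1-d)\sin^2(x_2-y_2),\ 0\bigr).$$
Since $y$ and $z_t$ have the same second coordinate, (C1) holds. The first component of $\eta$ is at most $e^d-1$, so $f(y)=e^{y_1}$ is invex. For $d=1$ and $x_2-y_2=\pi/2$, however, $f(y+\eta(x,y))>f(x)>f(y)$.

**EXAMPLE 2.2.** Condition M covers functions which (C2) does not. On $\mathbb R$ let
$$\eta(x,y)=3(x-y)^+,\qquad f(y)=\sin y-2y,$$
where $s^+=\max\{s,0\}$. If $x\le y$, all terms of (2.1) vanish. If $x>y$, then $\eta(y,z_t)=0$ and $\eta(x,z_t)=(1-3t)^+v$, so (2.1) holds with $\alpha=\max\{t,1/3\}$. Since $-3\le f'\le-1$, the function $f$ is invex for $\eta$, and Theorem 2.1 applies.

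Suppose that $f$ were invex on $\mathbb R$ for a kernel $\tilde\eta$ satisfying (C2). Put $T(y)=y+\tilde\eta(0,y)$. By (C2), $T$ is constant on the segment from $y$ to $T(y)$, and $\tilde\eta(0,T(y))=0$. The latter gives $f(T(y))\le f(0)$, so $T(y)\ge0$. Hence $T$ equals a constant $w$ on $(-\infty,0)$. At $x=0$, $y=-2\pi k$, inequality (1.1) reads $2y\ge y-w$, which fails for large integers $k$. In particular, $f$ admits no kernel satisfying Condition C.

The next result shows that, in the Lipschitz case, Condition M cannot be enlarged by even one further choice of values not parallel to $v$.

**THEOREM 2.3.** *Let $0<\tau<1$ and $0\ne v\in\mathbb R^n$, and let $a,b\in\mathbb R^n$, neither being a multiple of $v$. Suppose that*
$$\alpha a+(1-\alpha)b\ne(\alpha-\tau)v\qquad\text{for all }\alpha\in[0,1].$$
*Then there are a kernel $\eta$ on $\mathbb R^n$ and a Lipschitz function $f$ which is invex but not preinvex for $\eta$, such that Condition M fails at exactly one triple $(x,y,t)$. At this triple $t=\tau$, $\eta(x,y)=v$, $\eta(x,z_\tau)=a$ and $\eta(y,z_\tau)=b$.*

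*Proof.* Put $y=-\tau v$ and $x=(1-\tau)v$. By hypothesis the segment joining $a-x$ and $b-y$ misses the origin. Hence there is $\xi$ with
$$\langle\xi,a-x\rangle<0,\qquad\langle\xi,b-y\rangle<0,\qquad\langle\xi,v\rangle\ne0.$$
The hypotheses force $n\ge2$, so we can choose $e$ with $\langle\xi,e\rangle=1$ which is parallel to none of $v$, $a-x$, $b-y$. Let $\ell$ be a linear functional with $\ell(e)=0$ and $\ell(v)=1$. Put $\delta=\frac12\min\{\tau,1-\tau\}$ and
$$f(w)=\langle\xi,w\rangle+\varepsilon(\delta-|\ell(w)|)^+.$$
Every generalized gradient of $f$ has the form $\zeta=\xi+s\varepsilon\ell$ with $|s|\le1$. Take $\varepsilon>0$ so small that $f$ is strictly monotone on $\mathbb Rv$ and, for all such $\zeta$,
$$f(a)<f(x),\quad f(b)<f(y),\quad\langle\zeta,a\rangle\le f(x)-f(0),\quad\langle\zeta,b\rangle\le f(y)-f(0).\tag{2.3}$$
Define $\eta(u,w)=T_u(w)-w$, where

1. $T_0(w)=0$ for every $w$;
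2. $T_x(w)=x$ for $w\in(0,x]\cup\{y\}$, and $T_y(w)=y$ for $w\in[y,0)$;
3. $T_x(0)=T_x(a)=a$ and $T_y(0)=T_y(b)=b$;
4. $T_u(w)=w+(f(u)-f(w))e$ for all other pairs.

We first check invexity. Under rule 4, and for the pair $(x,y)$, (1.1) is an equality. Under rule 3 it follows from (2.3). Under rule 1 with $\ell(w)=0$ it is again an equality. In the remaining cases $w$ is interior to one of the half-spaces $\{\ell\ge0\}$, $\{\ell\le0\}$, and $u$ lies in the same half-space. Since $f$ is convex there, (1.1) holds. Thus $f$ is invex. It is not preinvex, because $z_\tau=0$ and
$$f(0)=\varepsilon\delta>0=\tau f(x)+(1-\tau)f(y).$$

Condition M at $t=1$ means $T_u(T_u(w))=T_u(w)$, which is clear under rules 1–3. Under rule 4 the point $w'=T_u(w)$ satisfies $f(w')=f(u)$. By (2.3) and strict monotonicity on $\mathbb Rv$, either $w'=u$ or the pair $(u,w')$ also falls under rule 4. In both cases $T_u(w')=w'$.

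Now let $0<t<1$ and $w_t=w+t\eta(u,w)$. For the pair $(u,w)$, identity (C1) means $T_w(w_t)=w$, and (C2) means $T_u(w_t)=T_u(w)$. Either one gives (2.1).

- (C2) holds under rule 1, under rule 2 except for the pair $(x,y)$, and for $(x,a)$ and $(y,b)$.
- (C1) holds whenever $w=0$, by rule 1.
- (C1) holds under rule 4, since the choice of $e$ ensures that $T_w(w+se)=w$ for all $w$ and $s$.

Only the pair $(x,y)$ remains. It satisfies (C1) for $t<\tau$ and (C2) for $t>\tau$, and at $t=\tau$ it has the prescribed values. ∎

## 3. A NECESSARY AND SUFFICIENT CONDITION

From now on $E=\mathbb R^n$, the set $A\subseteq X$ is invex with respect to $\eta$, and differentiable means Fréchet differentiable.

**DEFINITION 3.1.** The kernel $\eta$ has *property P* if every differentiable $f:X\to\mathbb R$ which is invex on $A$ with respect to $\eta$ is preinvex on $A$ with respect to $\eta$.

Condition M is exactly property P for the kernels that arise from composing convex functions with a transformation, as in Craven [4] and Nishioka [13].

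**PROPOSITION 3.1.** *Let $\phi:X\to\mathbb R^m$ be differentiable, let $G(y)$ be a right inverse of its Jacobian at $y$, and let $\eta(x,y)=G(y)(\phi(x)-\phi(y))$. Then $\eta$ has property P if and only if it satisfies Condition M.*

*Proof.* The functions $\pm\phi_i$ are invex. So property P gives $\phi(z_t)=t\phi(x)+(1-t)\phi(y)$, and (2.1) follows with $\alpha=t$. The converse is Theorem 2.1. ∎

**EXAMPLE 3.1.** In general property P is weaker than Condition M. On $\mathbb R$ let $\eta(x,y)=\min\{d,2-d\}$, where $d=x-y$. Let $f$ be differentiable and invex. The pairs with $|d|\le1$ show that $f$ is convex. Those with $d=2$ give $f(y+2)\ge f(y)$ for all $y$, so $f$ is nondecreasing. Since $\eta(x,y)\le x-y$, it follows that $f$ is preinvex. But for $d=3$ we have $\eta(x,z_1)=-2$, so Condition M fails.

The exact condition must therefore use values of $\eta$ away from the path. Fix $x,y\in A$ and $0\le\lambda\le1$, and put $z=z_\lambda$. We write $\delta_u$ for the unit mass at $u$.

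**DEFINITION 3.2.** A *network* for $(x,y,\lambda)$ is a pair of finitely supported functions $p:A\times A\to[0,\infty)$ and $q:X\times X\to\mathbb R$, with $p$ extended by zero, such that
$$\sum_{u,w}\bigl(p(u,w)+q(u,w)\bigr)(\delta_u-\delta_w)=\lambda\delta_x+(1-\lambda)\delta_y-\delta_z,\tag{3.1}$$
and such that the vector
$$r(w)=\sum_u p(u,w)\,\eta(u,w)+\sum_u q(u,w)(u-w)\tag{3.2}$$
vanishes for every $w\ne z$.

**DEFINITION 3.3.** A *gauge* is a function $\rho:X\times X\to[0,\infty)$ such that, for each fixed $w$, $\rho(u,w)=o(\|u-w\|)$ as $u\to w$. The *$\rho$-cost* of a network is
$$\|r(z)\|_1+\sum_{u,w}|q(u,w)|\,\rho(u,w).$$

**Condition N.** For all $x,y\in A$, $0\le\lambda\le1$ and every gauge $\rho$, there are networks for $(x,y,\lambda)$ of arbitrarily small $\rho$-cost.

*Remark 3.1.* A network always exists. Take $q=0$, and let $p$ place weight $\lambda$ at $(x,z)$ and weight $1-\lambda$ at $(y,z)$. Its cost is $\|\lambda\eta(x,z)+(1-\lambda)\eta(y,z)\|_1$. The proof in [12] amounts to the observation that this cost is zero under Condition C.

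**THEOREM 3.1.** *Let $X\subseteq\mathbb R^n$ be open, and let $A\subseteq X$ be invex with respect to an arbitrary kernel $\eta$. Then $\eta$ has property P if and only if it satisfies Condition N.*

*More precisely, fix $x,y,\lambda$ and a gauge $\rho$, and let $\gamma$ be the infimum of the $\rho$-costs of networks. Then*
$$\gamma=\max\bigl\{f(z)-\lambda f(x)-(1-\lambda)f(y)\bigr\},\tag{3.3}$$
*where the maximum is over all differentiable $f:X\to\mathbb R$ which are invex on $A$ and satisfy*
$$\|\nabla f(z)\|_\infty\le1,\qquad|f(u)-f(w)-\langle\nabla f(w),u-w\rangle|\le\rho(u,w)\quad(u,w\in X).$$

*Proof.* For arbitrary maps $f:X\to\mathbb R$ and $\xi:X\to\mathbb R^n$ put
$$\begin{aligned}
\Gamma&=f(z)-\lambda f(x)-(1-\lambda)f(y),\\
I(u,w)&=f(u)-f(w)-\langle\xi(w),\eta(u,w)\rangle,\\
J(u,w)&=f(u)-f(w)-\langle\xi(w),u-w\rangle.
\end{aligned}$$
These are linear forms in $(f,\xi)$. Let $p\ge0$ and $q$ be finitely supported, and let $r\in\mathbb R^n$. Comparing the coefficients of each $f(w)$ and $\xi(w)$ shows that
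$$\Gamma=-\sum p(u,w)I(u,w)-\sum q(u,w)J(u,w)-\langle\xi(z),r\rangle\tag{3.4}$$
holds identically if and only if $(p,q)$ is a network and $r=r(z)$. Taking $\xi=\nabla f$, we obtain $\Gamma\le\gamma$ for every $f$ admitted in (3.3).

We now construct an admissible $f$ with $\Gamma\ge\gamma$. For a finite set $F\subseteq X$ containing $x,y,z$, consider the linear program of maximizing $\Gamma$ over the values of $(f,\xi)$ on $F$, subject to
$$I\ge0\ \text{ on }(F\cap A)^2,\qquad|J|\le\rho\ \text{ on }F^2,\qquad\|\xi(z)\|_\infty\le1.\tag{3.5}$$
Zero is feasible, and the program is bounded by (3.4) and Remark 3.1. By linear programming duality it has an optimal solution. Moreover, there are nonnegative multipliers $p,q^\pm,r^\pm$ such that (3.4) holds with $q=q^+-q^-$ and $r=r^+-r^-$, and the optimal value equals
$$\sum_{u,w}\bigl(q^+(u,w)+q^-(u,w)\bigr)\rho(u,w)+\sum_{i=1}^n(r_i^++r_i^-).$$
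This is at least the cost of the network $(p,q)$. Hence (3.5) has a solution with $\Gamma\ge\gamma$. Adding a constant to $f$, we may assume that $f(z)=0$.

Such solutions obey bounds which do not depend on $F$. The constraint on $J(u,z)$ gives
$$|f(u)|\le B(u):=\|u-z\|_1+\rho(u,z).\tag{3.6}$$
For each $w\in X$ fix $h_w>0$ such that the points $w^i=w+h_we_i$ lie in $X$, where $e_1,\dots,e_n$ is the standard basis. If $F$ contains $w$ and $w^i$, the constraint on $J(w^i,w)$ gives
$$|\xi_i(w)|\le\frac{B(w^i)+B(w)+\rho(w^i,w)}{h_w}.\tag{3.7}$$
Let $K$ be the set of all pairs $(f,\xi)$ on $X$ satisfying (3.6) and (3.7) everywhere. By Tychonoff's theorem, $K$ is compact for pointwise convergence. Let $K_F$ be the closed subset defined by (3.5) and $\Gamma\ge\gamma$.

Each $K_F$ is nonempty. Indeed, solve the program on $F\cup\{w^i:w\in F,\ 1\le i\le n\}$ with $f(z)=0$, keep the values on $F$, and set all other values equal to zero. Since $K_{F\cup F'}\subseteq K_F\cap K_{F'}$, the sets $K_F$ have a common element $(f,\xi)$. It satisfies $|J|\le\rho$ on $X\times X$. As $\rho$ is a gauge, $f$ is differentiable and $\nabla f=\xi$. The inequalities $I\ge0$ then say that $f$ is invex on $A$. This proves (3.3).

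If $\eta$ has property P, the maximum in (3.3) is zero, which gives Condition N. Conversely, assume Condition N, let $f$ be differentiable and invex, and fix $x,y,\lambda$. Multiply $f$ by a positive constant so that $\|\nabla f(z)\|_\infty\le1$. With $\xi=\nabla f$, the function $\rho=|J|$ is a gauge for which $f$ is admissible. Hence $\Gamma\le\gamma=0$, and $f$ is preinvex. ∎

*Remark 3.2.* Theorems of the alternative have been used for the opposite problem, in which the functions are given and a common kernel is sought; see Martínez-Legaz [10]. Treating finitely many values and gradients as unknowns is also the device of performance estimation (Drori and Teboulle [5]).

Condition N is not a finite test. The next theorem shows that this cannot be remedied.

**THEOREM 3.2.** *No algorithm decides whether a given continuous piecewise affine kernel on $A=X=\mathbb R^4$, with finitely many pieces and rational coefficients, has property P.*

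*Proof.* A two-counter machine has states $0,1,\dots,m$ and two nonnegative integer counters. State $0$ is the halting state. In every other state the machine either increments a counter, or tests a counter for zero and decrements it if it is positive. It then passes to a prescribed state, which may depend on the outcome of the test. A configuration is a point $k\in\mathbb Z^3$ listing the state and the counters. It is undecidable whether a given machine halts from $k^0=(1,0,0)$ (Minsky [11, Chapter 14]). Simulating machines by piecewise affine maps is a familiar technique; see Koiran, Cosnard and Garzon [9].

Each branch of an instruction acts by a translation $k\mapsto k+j$, with $j\in\mathbb Z^3$, on the integer points of a box $V$. This box is defined by fixing $k_1$ and imposing on each counter one of the conditions $=0$, $\ge0$, $\ge1$. Put
$$U=[-\tfrac14,\tfrac14]^3,\qquad H=\{s\in\mathbb R^3:|s_1|\le\tfrac14\}.$$
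Let $W\subseteq\mathbb R^3\times\mathbb R^3$ be the smallest symmetric relation containing the diagonal, the set $H\times H$, and the sets $\{(s+j,s):s\in V+U\}$ for all branches. It is a finite union of rational polyhedra. Let $d(s',s)$ be the distance from $(s',s)$ to $W$ in the maximum norm, and put $\chi(s)=(\frac14-\|s-k^0\|_\infty)^+$.

For $x=(r',s')$ and $y=(r,s)$ in $\mathbb R\times\mathbb R^3$, define
$$\theta=r'-r-d(s',s),\qquad\eta(x,y)=\bigl(\theta,\ \min\{\chi(s),(\theta-1)^+\}\,e_1\bigr),$$
where $e_1=(1,0,0)$. This kernel is of the stated type and can be computed from the machine. We show that it has property P exactly when the machine halts.

Suppose that the machine halts, and let $f$ be differentiable and invex. If $(s',s)\in W$ and $r'=r$, then $\eta(x,y)=0$. By (1.1) and the symmetry of $W$, this gives $f(r,s')=f(r,s)$. Following the computation to its last configuration $k^*$, we obtain
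$$f(r,k^0+u)=f(r,k^*+u)\qquad(u\in U).$$
Since $k^*+U\subseteq H$, the function $f(r,\cdot)$ is constant on $k^0+U$ for each $r$.

If $\chi(s)>0$, then $s$ is interior to this cube, and the segment from $s$ to $s+\chi(s)e_1$ lies in it. Therefore the kernel $\eta_0(x,y)=(\theta,0)$ satisfies
$$\langle\nabla f(y),\eta(x,y)\rangle=\langle\nabla f(y),\eta_0(x,y)\rangle,\qquad f(y+t\eta(x,y))=f(y+t\eta_0(x,y))$$
for all $x,y$ and $0\le t\le1$. Now $\eta_0$ satisfies (C2). By Corollary 2.1, $f$ is preinvex for $\eta_0$, and hence for $\eta$.

Suppose next that the machine does not halt. Let $Z$ be the set of configurations from which it never halts, so that $k^0\in Z$. Choose a $C^\infty$ function $\beta$ supported in the interior of $U$, with $\beta(0)<0$ and $\|\nabla\beta\|_1\le\frac12$ everywhere. Put
$$c(s)=\sum_{k\in Z}\beta(s-k),\qquad f(r,s)=\exp(r+c(s)).$$

We claim that $c(s')=c(s)$ on $W$. This holds on $H\times H$ because $c$ vanishes on $H$. Let $s\in V+U$ and $s'=s+j$. If $s\notin\mathbb Z^3+U$, both values are zero. If $s\in k+U$ with $k\in\mathbb Z^3$, then $k\in V+2U$, and so $k\in V$ because $V$ has integer bounds. Thus $k+j$ is the successor of $k$, and it belongs to $Z$ exactly when $k$ does. This proves the claim.

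Since $c$ is $\frac12$-Lipschitz for the maximum norm, the claim gives $|c(s')-c(s)|\le d(s',s)$ for all $s,s'$. Consequently
$$\frac{f(x)-f(y)}{f(y)}\ge\exp(\theta)-1.$$
On the other hand, $\langle\nabla f(y),\eta(x,y)\rangle/f(y)$ equals $\theta$ if $\theta\le1$, and is at most $\theta+\frac18$ if $\theta>1$. In both cases it is at most $\exp(\theta)-1$. So $f$ is invex.

Finally, take $x=(2,k^0)$ and $y=(0,k^0)$. Then $\eta(x,y)=(2,\frac14e_1)$ and
$$f(y+\eta(x,y))=\exp(2)>\exp(2+\beta(0))=f(x).$$
Thus $f$ is not preinvex, and property P fails. ∎

Call a condition on a kernel *elementary* if it is a finite sentence built from the coordinates of $\eta$, rational constants, addition, multiplication, equalities, inequalities, logical connectives and quantifiers over real numbers. Conditions C and M on $\mathbb R^n$ are elementary.

**COROLLARY 3.1.** *No elementary condition is equivalent to property P on $\mathbb R^4$, even among continuous piecewise affine kernels.*

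*Proof.* For the kernels of Theorem 3.2, an elementary condition translates effectively into a first-order sentence about the ordered field of real numbers. The truth of such a sentence is decidable by Tarski's theorem [16], contradicting Theorem 3.2. ∎
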